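# Virtual Measurement Vectors in Atomic Norm Minimization: Limits of Hankel Lifting and a Two-Frequency Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple measurement vectors improve line spectrum estimation by atomic norm minimization. Li and Chi suggested creating such vectors from one signal of length $n$, as the $q=n-p+1$ columns of its Hankel matrix with $p$ rows. They observed no gain and left the program without analysis. This paper bounds what the lifting can achieve, for one signal or an ensemble. For any data, the lifted program either returns a solution of the unlifted program or has a dual polynomial of constant norm. It follows that, for a signal with $r$ arbitrary frequencies, lifting cannot turn failure into exact recovery unless at least $q/(18r^3)$ time indices are observed. Lifting also has a cost. With random phases, random sampling and $r\le\min(p,q)$, recovery needs order $rq/p$ samples per vector. This is tight up to logarithms for $p\le n/2$, a common sampling pattern and separation about $4/p$. A similar lower bound holds for denoising. There is, however, an exception. Two frequencies at distance $\Delta<1/(n-1)$ with a uniform relative phase are, with probability at least $1-(n-1)\Delta$, recovered from six prescribed samples with $q=3$, while the unlifted program recovers them from no incomplete set of samples. For $p,q\ge3$, a generic third component destroys the exception.

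## I. Introduction

Atomic norm minimization recovers a superposition of a few complex sinusoids from incomplete samples, without placing the frequencies on a grid [2], [3]. Li and Chi [1] and Yang and Xie [4] extended it to multiple measurement vectors (MMV) with common frequencies. When the coefficients vary independently between vectors, the extra vectors improve the sample complexity guarantee [5].

Often there is only one vector, or the sources are coherent. Subspace methods then use spatial smoothing [6], which treats overlapping windows of the data as additional vectors. Remark 1 of [1] carries this idea to convex optimization by minimizing the MMV atomic norm of the Hankel matrix of the signal. That remark reports no practical gain over [3], and notes that the recovery theorem of [1] does not cover the new program.

There are reasons to expect a gain. Distinct sinusoids are nearly uncorrelated across many windows, which is the favorable case for the MMV model. Moreover, dropping one Toeplitz constraint from the program gives Enhanced Matrix Completion (EMaC) [7], which can recover arbitrarily close frequencies [8]. Nonexistence of the usual dual certificate does not settle the question, because a program may return the correct signal while decomposing it into incorrect atoms.

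### A. Contributions and Comparisons to Related Work

We first prove a dichotomy. At every signal, the lifted norm either equals the ordinary atomic norm or is differentiable (Theorem 1). In the first case lifting gains nothing. In the second, exact recovery requires observing the entire support of the gradient, and we bound the size of this support from below (Theorem 2). Neither result assumes frequency separation.

We then quantify the loss. For random phases and $r\le\min(p,q)$, order $rq/p$ random samples per vector are necessary. Under a separation condition and a common pattern, order $(rn/p)\log^2(nL)$ suffice for $L$ vectors (Theorem 3). For sufficiently strong and separated components, the denoising error per vector is at least of order $\sigma^2rq/p$ (Theorem 4).

Finally, we show that differentiable points can be recovered exactly. On an explicit open set of two-frequency signals, the lifted program with $q\ge 3$ succeeds from the first and last $q$ samples, while the unlifted program fails whenever a sample is missing (Theorem 5). Adding generic components makes the lifted program fail as well (Theorem 6). The same argument gives a converse for the unlifted MMV algorithm of [1] (Corollary 1).

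We know of no earlier analysis of the lifted program. The relation between atomic norm minimization and EMaC is discussed in [8], [9]. Numerical gains from treating successive filter outputs as MMV are reported in [10], for a different program that is not covered here. The converses in [11], [12] concern the atomic decomposition of one fully observed vector, whereas ours concern the missing samples. Condat [13] studies single-vector decompositions through Toeplitz matrices, including two close spikes of opposite sign. Our Lemma 3 is a vector-valued relative of that computation.

### B. Paper Organization and Notations

Section II defines the lifted norm and states the dichotomy. Section III treats recovery and denoising, Section IV treats close frequencies, and Section V concludes. Proofs are in the Appendix.

We write $e(f)=e^{\mathrm j2\pi f}$ and $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$. Rows are indexed from zero, $X_t$ is row $t$ of $X$, and $\|\cdot\|$ is the Euclidean norm.

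## II. Signal Model and the Lifted Atomic Norm

### A. Signal Model

Let $v_n(f)=[1,e(f),\ldots,e((n-1)f)]^T$. An ensemble of $L\ge1$ signals with $r\ge1$ frequencies is

$$X^\star=\sum_{k=1}^r v_n(f_k)c_k\in\mathbb C^{n\times L},\tag{1}$$

where the $f_k\in[0,1)$ are distinct and the row vectors $c_k$ are nonzero.

The set of observed entries is $\Omega$. *Sampling at rate $\rho$* means that each entry is observed with probability $\rho$, and that the patterns in different rows are independent. This includes sampling single entries independently and sampling whole rows independently. The mean number of samples per vector is $m=\rho n$.

### B. Atomic Norm of the Hankel Matrix

For a matrix $H$ with $p$ rows, define

$$\|H\|_{\mathcal A}=\inf\Big\{\sum_k\|\beta_k\| : H=\sum_kv_p(g_k)\beta_k\Big\}.$$

This is the norm of [1] divided by $\sqrt p$. By [1, Theorem 1],

$$\|H\|_{\mathcal A}=\min\Big\{\tfrac12(u_0+\operatorname{Tr}W):\begin{bmatrix}T&H\\H^*&W\end{bmatrix}\succeq0\Big\},\tag{2}$$

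where $T=[u_{i-i'}]$ is Hermitian Toeplitz. A minimizing $T$ is called an *optimal block*.

A matrix $Y$ has the dual polynomial $Q(f)=v_p(f)^*Y$. We call $Y$ a *dual matrix* of $H$ if $\sup_f\|Q(f)\|\le1$ and $\langle Y,H\rangle=\|H\|_{\mathcal A}$. The dual matrices are exactly the subgradients of the norm at $H$.

For $1\le p\le n$ and $q=n-p+1$, set

$$\mathcal H_p(X)=q^{-1/2}\,[X_{i+l}]_{0\le i<p,\ 0\le l<q}\in\mathbb C^{p\times qL},\qquad N_p(X)=\|\mathcal H_p(X)\|_{\mathcal A}.$$

The lifting preserves atoms and their weights:

$$\mathcal H_p(v_n(f)c)=v_p(f)\beta,\qquad \beta=q^{-1/2}v_q(f)^T\otimes c,\qquad\|\beta\|=\|c\|.\tag{3}$$

We study the program

$$\min_X\ N_p(X)\quad\text{s.t.}\quad X_\Omega=X^\star_\Omega,\tag{$P_p$}$$

and say that it *recovers* $X^\star$ if $X^\star$ is its unique minimizer. For $L=1$ this is the program of [1, Remark 1]. The unlifted program is $(P_n)$.

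**Proposition 1.** $N_1\le N_2\le\cdots\le N_n$.

The next theorem allows any data-fitting term, so it covers partial and noisy observations alike. Both results are proved in Appendix A.

**Theorem 1.** *Let $\Psi:\mathbb C^{n\times L}\to\mathbb R\cup\{+\infty\}$. Let $\hat X$ minimize $\Psi+N_p$ with finite value, and let $T$ be an optimal block of $\mathcal H_p(\hat X)$.*

*(a) Suppose $T$ is singular, with Vandermonde decomposition $T=\sum_kd_kv_p(g_k)v_p(g_k)^*$. Then $\hat X=\sum_kv_n(g_k)\hat c_k$ with $\|\hat c_k\|=d_k$, and $N_p(\hat X)=N_n(\hat X)=\sum_kd_k$. For every $p'\ge p$, $\hat X$ minimizes $\Psi+N_{p'}$. It does so uniquely if it is the unique minimizer for $p$.*

*(b) Suppose $T\succ0$. Then $T^{-1}\mathcal H_p(\hat X)$ is the only dual matrix, $N_p$ is differentiable at $\hat X$, and $\|Q(f)\|=1$ for all $f$.*

In [1], frequencies are located by solving $\|Q(f)\|=1$. In case (b) this gives no information. Therefore, whenever the lifted dual polynomial locates frequencies at all, the lifted solution also solves the unlifted problem.

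We call the ensemble (1) *resolved at $p$* if $N_p(X^\star)=\sum_k\|c_k\|$. Otherwise $N_p(X^\star)<\sum_k\|c_k\|$, and we call it *unresolved*.

## III. Limits of Hankel Lifting

### A. Recovery from Partial Noiseless Observations

Case (b) of Theorem 1 still allows the missing samples to be recovered correctly. The next theorem limits this possibility. Its proof is in Appendix B.

**Theorem 2.** *Fix $p$ and any ensemble (1), and put*

$$s=\max\Big\{\Big\lceil\frac{q}{18r^3}\Big\rceil,\ \Big\lfloor\frac{q-p+1}{r}\Big\rfloor\Big\}.$$

*There is a set $S$ of entries, meeting at least $s$ rows, with the following property. If $(P_p)$ recovers $X^\star$ from $\Omega$ and $S\not\subset\Omega$, then so does $(P_{p'})$ for every $p'\ge p$.*

*In particular, under sampling at rate $\rho$,*

$$\mathbb P\big[(P_p)\text{ recovers }X^\star\text{ and }(P_n)\text{ does not}\big]\le\rho^{\,s}.$$

A pattern that meets fewer than $s$ rows thus never benefits from lifting. For fixed $r$, fixed $\rho<1$ and $q$ proportional to $n$, a gain has exponentially small probability. This explains the observation in [1].

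The following theorem shows that a short window causes a large loss. Its proof is in Appendix C.

**Theorem 3.** *Let $r\le\min(p,q)$. Fix the frequencies, and let $c_k=e^{\mathrm j\theta_k}c_k^0$, where the $c_k^0\neq0$ are fixed and the phases $\theta_k$ are independent and uniform. Sample at rate $\rho=m/n$, independently of the phases.*

*(a) The probability that $(P_p)$ recovers $X^\star$ is at most $2mp/(rq)$.*

*(b) Suppose that whole rows are sampled, that $p\ge5$, and that the wrap-around separation exceeds $1/\lfloor(p-1)/4\rfloor$. There is an absolute constant $C$ such that, for $0<\eta<1$, $(P_p)$ recovers $X^\star$ with probability at least $1-\eta$ if*

$$m\ge C\,\frac{rn}{p}\log^2\frac{nL}{\eta}.$$

For $p\le n/2$, under the assumptions of (b), the sample complexity is therefore $rn/p$ up to logarithms. For example, $p\approx\sqrt n$ requires order $r\sqrt n$ samples per vector, whereas $(P_n)$ needs only $O(r\log^2(nL))$.

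*Remark 1 (Other liftings).* Let $\Phi$ be any linear map on $\mathbb C^n$ with $\Phi(v_n(f))=v_p(f)\beta(f)$ and $\|\beta(f)\|=1$ for all $f$. Suppose $\Phi(x^\star)$ has rank $r$. Then $\|\Phi(\cdot)\|_{\mathcal A}\le N_n$. By Lemma 1(b,d) below, either equality holds at $x^\star$, or $\|\Phi(\cdot)\|_{\mathcal A}$ has a unique and nonzero subgradient there. Hence this lifting also gains over $(P_n)$ with probability at most $\rho$.

### B. Denoising

Let $Z=X^\star+\Xi$, where $\Xi$ has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, and consider

$$\hat X=\arg\min_X\ \tfrac12\|X-Z\|_F^2+\lambda N_p(X).\tag{4}$$

The following bound is proved in Appendix D.

**Theorem 4.** *Suppose that $X^\star$ is resolved at $p$, that $r\le p$, that the separation is at least $1/n$, and that $\min_k\|c_k\|^2\ge\sigma^2Lq/(pr)$. For every choice of $\lambda\ge0$, even one depending on $X^\star$ and $\Xi$,*

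$$\frac1L\,\mathbb E\|\hat X-X^\star\|_F^2\ge\frac{\sigma^2rq}{256\,p}.$$

For $L=1$ and separation $4/n$, the unlifted estimator has squared error $O(\sigma^2r\log n)$ with high probability [14]. The lower bound exceeds this once $p\ll n/\log n$, and it does not decrease with $L$.

## IV. Closely Located Frequencies

### A. A Gain for Two Frequencies

Consider two components with $f_1=f_2+\Delta$ modulo one. Define

$$\chi=\frac{\operatorname{Re}\big(e^{\mathrm j\pi(n-1)\Delta}c_1c_2^*\big)}{\|c_1\|\|c_2\|},\qquad D_q(\Delta)=\frac{\sin\pi q\Delta}{q\sin\pi\Delta}.$$

For $L=1$, $\chi$ is the cosine of their phase difference at the center of the record. For $p\ge2$, we call the components a *close pair at $p$* if

$$0<\Delta<\frac1{p-1},\qquad-1<D_q(\Delta)\chi<\cos\big(\pi(p-1)\Delta\big).\tag{5}$$

The next theorem is proved in Appendix E.

**Theorem 5.** *Let $r=2$.*

*(a) A close pair at $p$ is unresolved at $p$. Nevertheless, if $q\ge3$ and $\Omega$ contains the first $q$ and last $q$ rows, then $(P_p)$ recovers it.*

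*(b) Let $L=1$, $0<\Delta<1/(n-1)$ and $-1<\chi<\cos(\pi(n-1)\Delta)$. Then the pair is close at every $p\ge2$, and $(P_n)$ does not recover it from any $\Omega$ with a missing sample.*

For a uniform relative phase, the condition on $\chi$ in (b) has probability $1-(n-1)\Delta$. The failure of $(P_n)$ takes one of two forms: either the signal is not a minimizer, or a missing sample can be varied freely in a small disc without changing the objective.

As an example, take $n\ge7$ and

$$x_t^\star=\cos(\pi\Delta t+\pi/4),\qquad0<\Delta<\frac1{2(n-1)}.$$

Here $\chi=-\sin(\pi(n-1)\Delta)$. The program $(P_{n-2})$ recovers this signal from its first three and last three samples. The program $(P_n)$ does not recover it from any $n-1$ samples.

Theorem 5 also shows that the order of $s$ in Theorem 2 is optimal for $r=2$ and $3\le q<n/2$. A gain requires at least $q/144$ observed rows, and $2q$ can suffice.

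### B. Failure with Additional Frequencies

The exception does not survive additional components. The proof is in Appendix F.

**Theorem 6.** *Let $X^0=\sum_{k\le r_0}v_n(f_k)c_k$ be unresolved at $p$, and let $r>r_0$. Assume one of the following:*

*(i) $r\le\min(p,q)$;*

*(ii) $p=n$, $r\le\min(n,L)$, and $c_1,\ldots,c_{r_0}$ are linearly independent with no coordinate vector in their span.*

*Then for Lebesgue-almost every choice of $(f_k,c_k)_{r_0<k\le r}$, the ensemble (1) is not a minimizer of $(P_p)$ for any $\Omega$ with a missing entry.*

Case (ii) concerns the main algorithm of [1]. That paper asks whether more vectors relax the separation condition. The following obstruction applies even with three frequencies and one missing entry.

**Corollary 1.** *Let $3\le r\le\min(n,L)$, let $c_k\sim\mathcal{CN}(0,\sigma_k^2I)$ be independent with $\sigma_k>0$, and let $0<f_1-f_2=\Delta<1/(2(n-1))$. For almost all $f_3,\ldots,f_r$, with probability at least $1-\exp(-L\cos^2(\pi(n-1)\Delta))$, the program $(P_n)$ fails for every $\Omega$ with a missing entry.*

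*Remark 2 (Connection to EMaC).* Let $L=1$, and suppose one sample is missing, on an antidiagonal of length $w>2r$. Changing that sample adds to $H=\mathcal H_p(x^\star)$ a matrix $E$ with $w$ equal singular values $h>0$. As in [8], Mirsky's inequality gives $\|H+E\|_*\ge\|H\|_*+(w-2r)h$. So EMaC succeeds for all frequencies. For the signals in Theorem 6(i), it is the Toeplitz constraint in (2) that causes the failure, although this constraint expresses correct prior knowledge.

## V. Conclusion and Future Work

The lifted norm agrees with the ordinary atomic norm wherever it is not differentiable. Hence Hankel lifting gives no gain in exact recovery from few samples, and short windows make both recovery and denoising worse. Close pairs observed at both ends of the record are an exception.

Three questions remain. The factor $r^3$ in Theorem 2 may not be optimal, and Theorem 3 leaves a logarithmic gap. Theorem 6 also does not cover unresolved signals with $r\ge3$ whose proper subsums are all resolved. For these, we have not excluded a gain on patterns that meet at least $s$ rows.

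## Appendix

We use the following standard facts. A positive semidefinite Toeplitz matrix equals $\int v_pv_p^*\,d\mu$ for a nonnegative measure $\mu$ of mass $u_0$. If it is singular, $\mu$ has fewer than $p$ atoms (Carathéodory). Any $p$ or fewer vectors $v_p(f)$ with distinct frequencies are linearly independent.

By the chain rule, the subgradients of $N_p$ at $X$ are the matrices $G$ with rows

$$G_t=q^{-1/2}\sum_{i+l=t}Y_{i,l},\tag{6}$$

where $Y$ is a dual matrix of $\mathcal H_p(X)$ with blocks $Y_{i,l}\in\mathbb C^{1\times L}$. A feasible point minimizes $(P_p)$ if and only if some such $G$ is supported on $\Omega$. Parseval's identity gives $\|Y\|_F\le1$, and (6) has at most $\min(p,q)$ terms. Hence

$$\|G\|_F^2\le\min(p,q)/q.\tag{7}$$

### A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $p<n$ and $\mathcal H_{p+1}(X)=\sum_kv_{p+1}(g_k)\beta_k$, where $\beta_k$ has blocks $\beta_{k,0},\ldots,\beta_{k,q-2}$. For $0\le l\le q-1$, put

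$$\beta'_{k,l}=\sqrt{\tfrac{q-1}q}\Big[\big(1-\tfrac l{q-1}\big)\beta_{k,l}+\tfrac l{q-1}e(g_k)\beta_{k,l-1}\Big].$$

The undefined blocks have weight zero. Then $\sum_ke(ig_k)\beta'_{k,l}=q^{-1/2}X_{i+l}$ for $i<p$, so $\mathcal H_p(X)=\sum_kv_p(g_k)\beta_k'$. Each block of $\beta_k$ has total weight $q/(q-1)$ in the brackets. Convexity of the squared norm therefore gives $\|\beta_k'\|\le\|\beta_k\|$. ∎

**Lemma 1.** *Let $T$ be an optimal block and $Y$ a dual matrix of $H$.*

*(a) $H=TY$ and $\|H\|_{\mathcal A}=u_0$. Moreover, $\|Q\|=1$ on the support of every measure representing $T$.*

*(b) If $T\succ0$, then $Y=T^{-1}H$ and $\|Q\|\equiv1$.*

*(c) Conversely, let $T'\succeq0$ be Toeplitz and let the dual polynomial of $Y'$ have norm one everywhere. Then $T'$ is an optimal block and $Y'$ a dual matrix of $T'Y'$.*

*(d) If $H=\sum_{k\le r}v_p(f_k)\beta_k$ has rank $r$ and $\|H\|_{\mathcal A}<\sum_k\|\beta_k\|$, then $T\succ0$.*

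*Proof.* Let $M$ be the block matrix in (2), and let $R=\begin{bmatrix}Y\\-I\end{bmatrix}$. We have $\operatorname{Tr}R^*MR\ge0$ and $\operatorname{Tr}Y^*TY=\int\|Q\|^2d\mu$, so

$$\langle Y,H\rangle\le\tfrac12(\operatorname{Tr}Y^*TY+\operatorname{Tr}W)\le\tfrac12(u_0+\operatorname{Tr}W).\tag{8}$$

At optimality both inequalities are equalities. The first gives $MR=0$, hence $H=TY$. The second gives $\|Q\|=1$ on the support of $\mu$. Then $\langle Y,H\rangle=u_0$, proving (a).

If $T\succ0$, then $T-\epsilon I\succeq0$ for some $\epsilon>0$. So some representing measure dominates $\epsilon$ times Lebesgue measure, and (b) follows from (a).

For (c), the choice $W=Y'^*T'Y'$ is feasible and gives equality in (8).

For (d), suppose $T=\sum_id_iv_p(g_i)v_p(g_i)^*$ has fewer than $p$ atoms. By (a),

$$H=\sum_iv_p(g_i)\,d_iQ(g_i),\qquad\|Q(g_i)\|=1,\qquad\|H\|_{\mathcal A}=\sum_id_i.\tag{9}$$

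Since $H$ has rank $r$, each $v_p(f_k)$ lies in its range. By linear independence, each $f_k$ is one of the $g_i$, and the two decompositions coincide. Thus $\|H\|_{\mathcal A}=\sum_k\|\beta_k\|$, a contradiction. ∎

*Proof of Theorem 1.* Part (b) follows from Lemma 1(b), since a finite convex function is differentiable where its subgradient is unique.

For (a), let $T$ have $a<p$ atoms. By (9), each window of $p$ rows of $\hat X$ satisfies the linear recurrence with characteristic polynomial $\prod_k(z-e(g_k))$. Any $a+1$ consecutive rows lie in one window. So the recurrence holds throughout $\hat X$, and $\hat X=\sum_kv_n(g_k)\hat c_k$.

Comparing (3) with (9) gives $\|\hat c_k\|=d_k$. Hence $N_n(\hat X)\le\sum_kd_k=N_p(\hat X)$. By Proposition 1, $N_{p'}(\hat X)=N_p(\hat X)$ for all $p'\ge p$. For any $X$,

$$\Psi(X)+N_{p'}(X)\ge\Psi(X)+N_p(X)\ge\Psi(\hat X)+N_{p'}(\hat X).$$

If $\hat X$ is unique for $p$, the last inequality is strict for $X\ne\hat X$. ∎

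### B. Proof of Theorem 2

We first show that no row of a sparse signal is much larger than its lifted norm. The argument follows the idea of Kós [16]. It uses a result of Halász [15]: for each integer $d\ge1$, there is a polynomial $h$ of degree at most $d$ with $h(0)=1$, $h(1)=0$ and $|h|\le e^{2/d}$ on the unit circle.

**Lemma 2.** *Every row of (1) satisfies $\|X^\star_t\|^2\le18r^2N_p(X^\star)^2$.*

*Proof.* Write $N=N_p(X^\star)$. Each row of a matrix has norm at most the atomic norm of the matrix. So any $q$ consecutive rows of $X^\star$ have total energy at most $qN^2$. This proves the claim when $q\le18r^2$.

Otherwise let $d=\lfloor(q-1)/(2r)\rfloor$. Then $d\ge9r$ and $d+1\ge q/(2r)$, so $d\ge0.45\,q/r$. The polynomial

$$\prod_kh(e(-f_k)z)=1+\sum_{i=1}^{rd}F_iz^i$$

vanishes at every $e(f_k)$. By Parseval's identity,

$$\sum_{i\ge1}|F_i|^2\le e^{4r/d}-1\le8r/d\le18r^2/q.$$

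A window of $q$ rows containing $t$ has at least $rd$ rows on one side of $t$. After reversing time if necessary, these rows follow $t$. Then $X^\star_t=-\sum_{i\ge1}F_iX^\star_{t+i}$, and Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 2.* Let $T$ be an optimal block of $H=\mathcal H_p(X^\star)$. If $T$ is singular, Theorem 1(a) transfers recovery for every $\Omega$, and we take $S$ to be all entries.

Otherwise $Y=T^{-1}H$ gives the only subgradient $G$. Let $S$ be the support of $G$. Recovery requires $S\subset\Omega$, so it remains to count the nonzero rows of $G$. Call their number $s'$.

The rank of $Y$ is at most $r$. Write $Y=\sum_ky_k\eta_k$ with at most $r$ orthonormal row vectors $\eta_k$, and reshape each $\eta_k$ into a $q\times L$ matrix $E_k$. By (6),

$$v_n(f)^*G=q^{-1/2}\sum_k\big(v_p(f)^*y_k\big)\big(v_q(f)^*E_k\big).$$

Since $\sum_k|v_p(f)^*y_k|^2=\|Q(f)\|^2=1$, Cauchy–Schwarz gives

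$$\|v_n(f)^*G\|^2\le q^{-1}\sum_k\|v_q(f)^*E_k\|^2.$$

Integrating over $f$ yields $\|G\|_F^2\le r/q$. With $N=N_p(X^\star)>0$, Lemma 2 now gives

$$N^2=\langle G,X^\star\rangle^2\le\frac rq\cdot s'\cdot18r^2N^2.$$

Hence $s'\ge q/(18r^3)$.

For the second bound, assume $p\le q$. When $p-1\le t\le q-1$, every row of $Y$ contributes to (6). Substituting $Y=T^{-1}H$ gives

$$G_t=\frac1q\sum_k\big(v_p(f_k)^*T^{-1}v_p(f_k)\big)\,e(tf_k)\,c_k.$$

The scalar weights are positive, so no $r$ consecutive rows in this range all vanish. Thus $s'\ge\lfloor(q-p+1)/r\rfloor$.

Finally, choose one entry of $S$ in each of $s$ different rows. All of them are observed with probability $\rho^s$. ∎

### C. Proof of Theorem 3

(a) Condition on the phases. Since $r\le\min(p,q)$, the matrix $\mathcal H_p(X^\star)$ has rank $r$. If $X^\star$ is unresolved, Lemma 1(b,d) shows that its subgradient is unique, and it is nonzero. Recovery then has conditional probability at most $\rho$.

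Suppose instead that $X^\star$ is resolved and recovered. Let $G$ be a subgradient supported on $\Omega$. By (3), $\langle G,v_n(f_k)c_k\rangle\le\|c_k\|$ for each $k$. These inner products sum to $\sum_k\|c_k\|$, so each inequality is an equality. Put

$$U=\sum_kv_n(f_k)\,c_k/\|c_k\|.\tag{10}$$

Then $r=\langle G,U_\Omega\rangle$, and (7) forces $\|U_\Omega\|_F^2\ge r^2q/p$.

Averaging over phases and samples gives $\mathbb E\|U_\Omega\|_F^2=mr$. By Markov's inequality, the last event has probability at most $mp/(rq)$. Since also $\rho\le mp/(rq)$, the claim follows.

(b) We use the following result of Yang and Xie [4], restated in [5, Theorem 2 and Proposition 1]. Consider an ensemble with $p$ rows, the stated separation, and independent centered directions $c_k/\|c_k\|$. Observe a uniformly random set of at least

$$C_0\max\Big\{\log^2\frac{\sqrt Lp}{\epsilon},\ r\log\frac r\epsilon\log\frac{\sqrt Lp}{\epsilon}\Big\}$$

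rows. With probability at least $1-\epsilon$, the ensemble is the unique completion of least atomic norm, and that norm is $\sum_k\|c_k\|$.

Apply this with $\epsilon=\eta/(2q)$ to each of the $q$ windows of $p$ rows. A window contains at least $\rho p/2$ observed rows, except with probability $e^{-\rho p/8}$. Given their number, these rows are uniformly distributed. For large $C$, a union bound gives the conclusion in all windows with probability at least $1-\eta$. Independence between windows is not needed.

Let $X^{(l)}$ denote window $l$ of $X$. If $\mathcal H_p(X)=\sum_kv_p(g_k)\beta_k$, then $\|X^{(l)}\|_{\mathcal A}\le\sqrt q\sum_k\|\beta_{k,l}\|$. Summing over $l$ and using Cauchy–Schwarz gives

$$N_p(X)\ge\frac1q\sum_l\|X^{(l)}\|_{\mathcal A}.$$

For feasible $X\neq X^\star$, the right side is strictly larger than $\sum_k\|c_k\|\ge N_p(X^\star)$. ∎

### D. Proof of Theorem 4

Let $E=\hat X-X^\star$, $c=\min_k\|c_k\|$ and $B=\sigma^2Lrq/(64p)$. Optimality in (4) gives $E=\Xi-\lambda G$ for a subgradient $G$ at $\hat X$. For $U$ in (10), the large sieve inequality [17] gives $\|U\|_F^2\le2nr$.

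The events $\langle\Xi,U\rangle\le0$ and $\|\Xi\|_F^2\ge\sigma^2nL/2$ are independent, and each has probability at least $1/2$. It suffices to show that $\|E\|_F^2\ge B$ when both occur.

If $\|E\|_F>\|\Xi\|_F/2$ or $\|E\|_F>rc/4$, this follows directly from the hypotheses. Assume neither holds. Then $\lambda\|G\|_F\ge\|\Xi\|_F/2$, so (7) gives

$$\lambda^2\ge\sigma^2nLq/(8p).$$

Bound (7) also implies $N_p(E)\le\|E\|_F$. Therefore

$$\sum_k\big(\|c_k\|-\langle G,v_n(f_k)c_k\rangle\big)=N_p(X^\star)-N_p(\hat X)+\langle G,E\rangle\le2\|E\|_F.$$

Each summand is nonnegative, so $\langle G,U\rangle\ge r-2\|E\|_F/c\ge r/2$. It follows that $\langle E,U\rangle\le-\lambda r/2$, and hence $\|E\|_F^2\ge\lambda^2r/(8n)\ge B$. ∎

### E. Proof of Theorem 5

**Lemma 3.** *Let $H$ be the lifting of a close pair at $p$. Then $\|H\|_{\mathcal A}<\|c_1\|+\|c_2\|$, and $H$ has a positive definite optimal block. Its dual matrix vanishes outside rows $0$ and $p-1$, and these two rows are orthogonal.*

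*Proof.* Put $P=p-1$, $\delta=\pi\Delta$ and $\alpha=P\delta\in(0,\pi)$. A common frequency shift preserves all the assertions. So we may assume that $H$ has rows

$$h_i=e^{\mathrm j\delta i}\beta_1+e^{-\mathrm j\delta i}\beta_2.$$

By (3), the number $\kappa=\operatorname{Re}(e^{\mathrm j\alpha}\beta_1\beta_2^*)/(\|\beta_1\|\|\beta_2\|)$ equals $D_q(\Delta)\chi$. Thus $-1<\kappa<\cos\alpha$.

*Step 1: the two end rows.* Apply Lemma 1 to the matrix with rows $h_0,h_P$. Write its optimal block as $u_0\begin{bmatrix}1&\bar\tau\\\tau&1\end{bmatrix}$, and call the rows of a dual matrix $Y_0,Y_P$. Then

$$h_0=u_0(Y_0+\bar\tau Y_P),\qquad h_P=u_0(\tau Y_0+Y_P).\tag{11}$$

If $|\tau|<1$, Lemma 1(b) gives $Y_0Y_P^*=0$ and $\|Y_0\|^2+\|Y_P\|^2=1$. If $|\tau|=1$, then (9) gives $h_P=\tau h_0$ and $\|h_0\|=u_0$. In both cases

$$\|h_0\|^2+\|h_P\|^2=u_0^2(1+|\tau|^2),\qquad h_Ph_0^*=u_0^2\tau.$$

We also have $h_P-e^{-\mathrm j\alpha}h_0=2\mathrm j\sin\alpha\,\beta_1$ and $h_P-e^{\mathrm j\alpha}h_0=-2\mathrm j\sin\alpha\,\beta_2$. Taking norms and inner products gives

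$$2\sin\alpha\,\|\beta_1\|=u_0|\tau-e^{-\mathrm j\alpha}|,\qquad2\sin\alpha\,\|\beta_2\|=u_0|\tau-e^{\mathrm j\alpha}|,\tag{12}$$

and $\kappa=\operatorname{Re}\zeta/|\zeta|$, where

$$\zeta=-e^{\mathrm j\alpha}(\tau-e^{-\mathrm j\alpha})(\bar\tau-e^{-\mathrm j\alpha})=2\operatorname{Re}\tau-|\tau|^2e^{\mathrm j\alpha}-e^{-\mathrm j\alpha}.$$

Here $\operatorname{Im}\zeta=(1-|\tau|^2)\sin\alpha$. Since $|\kappa|<1$, we get $|\tau|<1$. Since $\kappa<\cos\alpha$, we get $\alpha<\arg\zeta<\pi$. Therefore

$$0<\operatorname{Im}(e^{-\mathrm j\alpha}\zeta)=2\sin\alpha\,(\cos\alpha-\operatorname{Re}\tau),$$

so $\operatorname{Re}\tau<\cos\alpha$.

*Step 2: extension to all rows.* Put $w_i=\sin(\delta i)/\sin\alpha$, so that $h_i=w_{P-i}h_0+w_ih_P$. Let $T_\tau$ be the Hermitian Toeplitz matrix with first column

$$u_i=u_0(w_{P-i}+\tau w_i),\qquad0\le i\le P.$$

By (11), $h_i=u_iY_0+\bar u_{P-i}Y_P$. Hence $H=T_\tau Y$, where $Y$ has end rows $Y_0,Y_P$ and zeros elsewhere. The dual polynomial of $Y$ has norm one everywhere.

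*Step 3: positivity.* We use an interpolation formula of Riesz–Boas type [18, Ch. 11]. First replace $\tau$ by $e^{\mathrm j\psi}$ with $\alpha<\psi<2\pi-\alpha$. Set $\omega_k=(\psi+2\pi k)/P$ for $0\le k<P$, and expand

$$u_i=\sum_kd_ke^{\mathrm j\omega_ki},\qquad0\le i<P.$$

The expansion also holds at $i=P$, because $u_P=e^{\mathrm j\psi}u_0$. Use it to define $u_{-1}=e^{-\mathrm j\psi}u_{P-1}$.

The expression $u_{i+1}+u_{i-1}-2u_i\cos\delta$ vanishes for $0<i<P$. At $i=0$ it equals $2u_0w_1(\cos\psi-\cos\alpha)$. Discrete Fourier inversion gives

$$d_k=\frac{u_0w_1(\cos\alpha-\cos\psi)}{P(\cos\delta-\cos\omega_k)}.$$

This is positive, since $\delta<\omega_k<2\pi-\delta$. So $T_{e^{\mathrm j\psi}}$ is a positive combination of $P$ atoms.

The actual $\tau$ is a proper convex combination of $e^{\pm\mathrm j\psi}$, where $\cos\psi=\operatorname{Re}\tau$ and $\alpha<\psi<\pi$. The map $\tau\mapsto T_\tau$ is real affine. Thus $T_\tau$ is a positive combination of $2P\ge p$ distinct atoms, and $T_\tau\succ0$.

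By Lemma 1(b,c), $T_\tau$ is optimal, $Y$ is the only dual matrix, and $\|H\|_{\mathcal A}=u_0$. Finally, $\tau$ is not on the segment joining $e^{\pm\mathrm j\alpha}$. So (12) and the strict triangle inequality give $\|\beta_1\|+\|\beta_2\|>u_0$. ∎

*Proof of Theorem 5.* (a) The pair is unresolved by Lemma 3. By (6), its subgradient is supported on the first $q$ and last $q$ rows. Hence $X^\star$ is a minimizer.

If $X'$ is any minimizer, then $\langle Y,\mathcal H_p(X')\rangle=N_p(X^\star)=N_p(X')$. So $Y$ is also a dual matrix of $\mathcal H_p(X')$, and Lemma 1(a) gives $\mathcal H_p(X')=T'Y$. Every row of $\mathcal H_p(X')$ therefore lies in the span of $\beta_1,\beta_2$.

Because $q\ge3$, any three consecutive rows of $X'$ satisfy the recurrence with roots $e(f_1),e(f_2)$. The first two rows are observed, so $X'=X^\star$.

(b) Use $\delta$ and $\alpha$ as above. For $p\ge2$ we have $0<D_q(\Delta)\le1$, so $D_q(\Delta)\chi>-1$. Also

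$$D_q(\Delta)\chi<D_q(\Delta)\cos((n-1)\delta)=\frac1q\sum_{l=0}^{q-1}\cos(\alpha+2l\delta)\le\cos\alpha,$$

because all the angles lie in $[\alpha,2\pi-\alpha]$. This proves (5).

Now apply Lemma 3 with $p=n$. The two end rows of $Y$ are orthogonal scalars, so exactly one is nonzero. After reversing time if necessary, it is $Y_0$. Then $x_i^\star=u_iY_0$, with $T\succ0$.

If sample $0$ is missing, the unique subgradient is not supported on $\Omega$, so $x^\star$ is not a minimizer. If a sample $i>0$ is missing, perturb $u_i$ slightly. This keeps $T\succ0$ and changes only sample $i$. By Lemma 1(a,c), the norm remains $u_0$, so $x^\star$ is not a unique minimizer. ∎

### F. Proofs of Theorem 6 and Corollary 1

**Lemma 4.** *Under the hypotheses of Lemma 1(d), the atomic norm is real analytic near $H$. Its second derivative in a direction $\dot H$ is positive unless every row of $\dot H$ lies in the row space of $H$.*

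*Proof.* By (2), the norm is the infimum over Toeplitz $T\succ0$ of the convex analytic function

$$F(T,H)=\tfrac12\big(u_0+\operatorname{Tr}H^*T^{-1}H\big).$$

By Lemma 1(d), the infimum is attained. With $Y=T^{-1}H$, the second derivative of $F$ along $(\dot T,\dot H)$ is

$$\|T^{-1/2}(\dot H-\dot TY)\|_F^2.\tag{13}$$

We will show that $\dot TY=0$ forces $\dot T=0$ for Hermitian Toeplitz $\dot T$. The analytic implicit function theorem then makes the minimizer, and hence the norm, analytic in $H$. The second derivative of the norm is the minimum of (13) over $\dot T$. It vanishes only if $\dot H=\dot TY$ for some $\dot T$, which gives the second assertion.

First, $Y_0\ne0$. The vector $y=T^{-1}v_p(f_1)$ lies in the range of $Y$. It uniquely minimizes $y^*Ty$ for its value of $v_p(f_1)^*y$. If $y_0=0$, the shifted vector $e(-f_1)[y_1,\ldots,y_{p-1},0]^T$ gives the same two values. It must then equal $y$, which forces $y=0$, a contradiction.

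Next, on $|z|=1$ put $Y(z)=\sum_iY_iz^i$ and $\dot u(z)=\sum_{|i|<p}\dot u_iz^i$. The function $\dot u$ is real, and $Y(z)Y(z)^*=1$ by Lemma 1(b). If $\dot TY=0$, then

$$\dot u(z)Y(z)=Z_-(z)+Z_+(z),$$

where $Z_-$ has only negative powers and $Z_+$ has only powers at least $p$.

Multiplying on the right by $Y(z)^*$ shows that $\dot u=g+\bar g$, where $g=Z_+Y^*$ has only the powers $1,\ldots,p-1$ and $\bar g=Z_-Y^*$. The matrix $\dot u\,Y^*Y=Y^*Z_-+Y^*Z_+$ is Hermitian. Comparing its positive powers with those of its adjoint gives $Y^*Z_+=Z_-^*Y$. Multiplying on the left by $Y(z)$ yields $Z_+=gY$.

If $g\neq0$, then $gY$ has a nonzero term of degree below $p$, since $Y_0\ne0$. This is impossible for $Z_+$. Hence $g=0$ and $\dot T=0$. ∎

*Proof of Theorem 6.* Let $\mathcal F$ be a connected component of the set of added frequencies for which all $r$ frequencies are distinct. Let $\mathcal C$ be the set of added coefficients that are all nonzero in case (i), or that make $c_1,\ldots,c_r$ independent in case (ii). In both cases $\mathcal C$ is the complement of a proper complex algebraic set. It is therefore open, connected and of full measure.

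On $\mathcal F\times\mathcal C$, the lifted matrix has rank $r$. The ensemble is unresolved, because

$$N_p(X^\star)\le N_p(X^0)+\sum_{k>r_0}\|c_k\|<\sum_k\|c_k\|.$$

By Lemma 4, $N_p$ is analytic near each such $X^\star$, and also near $X^0$.

Let $E$ have one entry equal to one and all others zero. We claim that some row of $\mathcal H_p(E)$ lies outside the row space of $\mathcal H_p(X^0)$. In case (ii) this is the hypothesis.

In case (i), suppose the claim fails. Since $q>r_0$, the nonzero column of $E$ then satisfies the recurrence with roots $e(f_1),\ldots,e(f_{r_0})$. Since $n\ge2r_0+1$, this column has $r_0$ consecutive zeros. It must therefore vanish, a contradiction. Lemma 4 now gives

$$\nabla^2N_p(X^0)[E,E]>0.\tag{14}$$

The function $\langle\nabla N_p(X^\star),E\rangle$ is analytic on $\mathcal F\times\mathcal C$. Suppose it vanishes on a set of positive measure. Then it vanishes identically, and by continuity it vanishes for all sufficiently small added coefficients. Differentiating with respect to $c_r$ where all added coefficients are zero gives

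$$\nabla^2N_p(X^0)[E,v_n(f)c]=0$$

for every $c$ and every $f$ in an open interval. These matrices $v_n(f)c$ span $\mathbb C^{n\times L}$ over the reals, contradicting (14).

There are finitely many entries and components $\mathcal F$. So for almost every choice of the added parameters, no entry of the gradient vanishes. Then $X^\star$ is not a minimizer when any entry is missing. ∎

*Proof of Corollary 1.* Here $q=1$, and $\chi$ is distributed as one coordinate of a uniform point on the unit sphere of $\mathbb R^{2L}$. The spherical cap bound gives $\mathbb P(\chi\ge a)\le e^{-La^2}$ for $a\ge0$. Thus (5) holds with the stated probability, and then the pair is unresolved by Lemma 3. Since $L\ge3$, hypothesis (ii) of Theorem 6 holds almost surely with $r_0=2$. That theorem and Fubini's theorem finish the proof. ∎
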